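\documentclass[letterpaper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\title{Average Case Analysis of Partially Observable\\ Markov Decision Processes: Polynomial-Time\\ Approximation Away from an Entropy Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The value of a partially observable Markov decision process (POMDP) is PSPACE-hard to approximate for finite-horizon objectives, and no algorithm approximates it for long-run average objectives. We study these problems on random graphs of constant out-degree. The numbers of actions and observations are constant, and every action has at least two successors, drawn uniformly at random. The observation function and the transition probabilities (bounded below by a constant) are fixed in advance. We assume that the information in an observation is bounded away from the range of average transition entropies of the actions. With $d$ equally likely successors and $m$ observation classes of equal size, this says only that $m\neq d$. First, we show that with high probability the finite-horizon and discounted problems admit a fully polynomial additive approximation scheme, simultaneously for all rewards and initial beliefs. Second, we show the same for long-run average objectives with observable rewards. Finally, we show that our algorithm needs the entropy assumption: for $m=d$ it takes superpolynomial time with high probability.
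\end{abstract}

\section{Introduction}

In this work we consider the quantitative analysis of partially observable Markov decision processes on random graphs. We first recall the model and the earlier results, and then describe our contributions.

\smallskip\noindent{\bf Partially observable Markov decision processes.}
In a Markov decision process (MDP) a player chooses actions and the system responds at random. In a \emph{partially observable} MDP (POMDP) the player sees only an observation of the current state. The player must therefore act on a \emph{belief}, which is a probability distribution over the states. For finite-horizon objectives the value is PSPACE-hard to compute~\cite{PT87} and to approximate~\cite{LGM01}. For long-run average objectives even approximation is undecidable~\cite{MHC03}. This remains so when the rewards are observable, since the player can be made to run a probabilistic automaton blindly and then stop in an observable absorbing state.

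\smallskip\noindent{\bf Importance of average case analysis.}
Chatterjee, Joglekar and Shah~\cite{CJS15} studied MDPs in which the out-degrees are prescribed and the successors are random. They showed that the classical algorithm for B\"uchi objectives, which is quadratic in the worst case, is linear on average, and they suggested applying their results on random directed graphs to other verification algorithms. Partial observation is a natural test of this program, because there the worst case bounds rule out efficient algorithms altogether. We ask whether a typical sparse POMDP is hard.

\smallskip\noindent{\bf Previous results.}
The average case results of~\cite{CJS15}, and those for parity games in~\cite{CT20}, assume perfect observation. For POMDPs, two kinds of assumptions are commonly used to obtain guarantees.

The first kind makes the observations very informative. There is a polynomial approximation algorithm when each observation comes from boundedly many states~\cite{BRS96}. There are quasi-polynomial algorithms for observable~\cite{GMR22} and for decodable~\cite{DJS26} POMDPs, and long-run average objectives have been studied for revealing POMDPs~\cite{ACL26}. Observability requires at least as many observations as states, and Golowich, Moitra and Rohatgi~\cite{GMR22} ask for natural assumptions that allow planning with fewer.

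The second kind makes the belief forget its past. Kara and Y\"uksel~\cite{KY22} obtain this from Dobrushin coefficients, and that of a transition matrix vanishes as soon as two states have disjoint sets of successors. Chatterjee, Lurie, Saona and Ziliotto~\cite{CLSZ24} show that long-run average approximation is decidable for ergodic POMDPs with a single observation. Sparse transitions with few observations have also been studied for learning hidden Markov models~\cite{SKLV17}, where there is no player. We know of no earlier polynomial bound for planning in sparse random POMDPs with a constant number of observations.

\smallskip\noindent{\bf Our contribution.}
We use the constant out-degree model of~\cite{CJS15}, with actions and observations added. There are $n$ states and constantly many actions and observations. Each action has at least two successors in each state, with probabilities bounded below by a constant. These probabilities and the (possibly noisy) observation function are arbitrary but fixed in advance, and then the successors are drawn at random.

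Let $\II$ be the mutual information between a uniformly random state and its observation. Let $[\HH^-,\HH^+]$ be the range of the average entropy of a transition from that state, when the action is chosen from the observation. A family is \emph{non-critical} if $\II$ is bounded away from this interval, on either side. If the transition entropies do not depend on the action, the interval is a single point. Our results are as follows.

\begin{enumerate}
\item \emph{Finite-horizon and discounted objectives.} For every non-critical family, with probability $1-n^{-1+o(1)}$ over the graph, one can compute the value for horizon $T$ within $\varepsilon$, and an $\varepsilon$-optimal strategy, in time polynomial in the input size, $T$ and $1/\varepsilon$ (Theorem~\ref{thm_main}). For a discount factor $\theta$, the horizon is replaced by $1/(1-\theta)$. The rewards, the initial belief, $T$ and $\varepsilon$ may be chosen by an adversary who has seen the graph. The algorithm is deterministic and is correct on every input.

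\item \emph{Long-run average objectives.} For every non-critical family, with the same probability, the long-run average value for observable rewards can be approximated within $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$ (Theorem~\ref{thm_avg}).

\item \emph{The critical case.} With $d$ equally likely successors and $d$ observation classes of equal size, our algorithm needs time $2^{n^{\Omega(1)}}$ for horizon $n$, with high probability (Theorem~\ref{thm_crit}).
\end{enumerate}

\smallskip\noindent{\em Implications of our results.}
Within a non-critical family, a PSPACE-hard problem and an undecidable problem are solved in polynomial time on almost all graphs. The hardness results thus rely on the structure of the graph, and no choice of the rewards allowed above restores them. Our bounds hold with high probability, not in expectation, and the degrees of the polynomials depend on the constants of the family. We leave the complexity of critical families open.

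\smallskip\noindent{\em Technical contributions.}
Every history of observations and actions has an $n\times n$ matrix that updates the belief. Our key result (Lemma~\ref{lem_main}) implies that for histories of logarithmic length these matrices have \emph{constant rank}, up to a total error that is small under every strategy. There are two difficulties. (1)~The player knows the graph and can steer towards its atypical parts. We therefore bound the $K\times K$ minors for a large constant $K$: after taking $K$-th roots, a union bound over all histories is affordable. (2)~The same random edges are used again and again in a matrix product. We handle this by an involution that produces exact cancellation and is compatible with the removal of small dense subgraphs.

Several ingredients are borrowed. Planning over a small set of representative beliefs is analyzed in~\cite{HLR07}, and our algorithm is a higher-rank form of the block abstraction of~\cite{CLSZ24}. The passage from minors to low rank is the maximal volume principle~\cite{GT01}. Exchanging the tails of walks is the device of Lindstr\"om, Gessel and Viennot~\cite{GV85}. The removal of dense subgraphs and the counting of walks follow Friedman~\cite{Fri08} and Bordenave~\cite{Bor20}. Coste~\cite{Cos23} uses second moments of minors to study a single sparse matrix. The exponent in Proposition~\ref{prop_exp} is a variant of those of Gallager~\cite{Gal65} and Arimoto~\cite{Ari73} in channel coding.

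\section{Definitions}

\noindent{\bf POMDPs.}
A POMDP has states $\{1,\dots,n\}$, a set of $k$ actions, a set of $m$ observations, a stochastic matrix $P_a$ for each action $a$, and a distribution $O(\cdot|s)$ over observations for each state $s$. A \emph{belief} is a probability row vector over the states. The state $s_0$ is drawn from an initial belief. In round $t=0,1,\dots$ the player sees an observation $o_t\sim O(\cdot|s_t)$, chooses an action $a_t$, and earns a reward $r(s_t,o_t,a_t)\in[0,1]$; then $s_{t+1}\sim P_{a_t}(s_t,\cdot)$. The rewards are \emph{observable} if $r(s,o,a)$ does not depend on $s$. Inputs are rational, logarithms are natural, $0<\varepsilon<1$, and $\|\cdot\|$ is the $\ell_1$ norm.

\smallskip\noindent{\bf Histories, strategies and plans.}
A \emph{history} of length $L$ is a sequence $h=o_0a_0\dots o_{L-1}a_{L-1}$. A \emph{strategy} chooses $a_t$, possibly at random, from the history so far and $o_t$. A \emph{plan} $\pi$ of length $L$ is a deterministic strategy for $L$ rounds. We write $h\in\pi$ for the $m^L$ histories that follow $\pi$. Let
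\[
M_{o,a}(s,s')=O(o|s)\,P_a(s,s'),\qquad M_h=M_{o_0,a_0}\cdots M_{o_{L-1},a_{L-1}} .
\]
If $\pi$ is played from belief $b$ and $h\in\pi$, then $(bM_h)(s)$ is the probability that the history is $h$ and $s_L=s$.

\smallskip\noindent{\bf Objectives.}
Let $r_t$ be the reward earned in round $t$. The \emph{finite-horizon}, \emph{discounted} and \emph{long-run average} payoffs of a strategy are, respectively,
\[
\Exp\sum_{t<T}r_t,\qquad \Exp\sum_{t\ge0}\theta^t r_t,\qquad \liminf_{N\to\infty}\frac1N\,\Exp\sum_{t<N}r_t .
\]
The \emph{value} is the supremum of the payoff over all strategies. A strategy is \emph{$\varepsilon$-optimal} if its payoff is within $\varepsilon$ of the value. For a finite horizon we allow the reward function to depend on $t$.

\smallskip\noindent{\bf Minors.}
Let $\vol_j(M)$ be the largest absolute value of a $j\times j$ minor of $M$, with $\vol_0=1$ and $\vol_j=0$ for $j>n$. Fix an integer $K\ge1$. Let $\err(h)$ be the least ratio $\vol_{j+1}(M_h)/\vol_j(M_h)$ over the $j<K$ with $\vol_j(M_h)>0$. Either some ratio is $0$, or there are $K$ ratios with product $\vol_K(M_h)$. Hence $\err(h)\le\vol_K(M_h)^{1/K}$. With $\pi$ ranging over the plans of length $L$, let
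\[
E_L=\max_\pi\sum_{h\in\pi}\err(h),\qquad \Delta_L=\max_\pi\sum_{h\in\pi}\vol_K(M_h)^{1/K}\ \ge\ E_L .
\]
The Cauchy--Binet formula gives $\vol_K(MM')\le n^K\vol_K(M)\vol_K(M')$. Therefore
\begin{equation}\label{eq_sub}
n\Delta_{L+L'}\le (n\Delta_L)\cdot(n\Delta_{L'}).
\end{equation}

\begin{lemma}[Rounding of beliefs]\label{lem_round}
For every history $h$ and integer $N\geq1$ there is a map $b\mapsto b_h$ from beliefs to beliefs that takes at most $(2N+1)^K$ values and satisfies
\[
\big\|\,bM_h-\|bM_h\|\cdot b_h\,\big\|\le 2n\cdot\err(h)+2K/N .
\]
For fixed $K$, the map and a list of at most $(2N+1)^K$ beliefs containing its values are computable in time polynomial in the input size, the length of $h$, and $N$.
\end{lemma}
\begin{proof}
Let $M=M_h$, let $j$ attain $\err(h)$, and choose sets $R,C$ of $j$ rows and $j$ columns with $|\det M[R,C]|=\vol_j(M)$. Let $Y=M[\cdot,C]\,M[R,C]^{-1}$. By Cramer's rule the entries of $Y$ lie in $[-1,1]$. By the Schur complement formula, every nonzero entry of $M-Y\,M[R,\cdot]$ is, up to sign, a minor of order $j+1$ divided by $\det M[R,C]$. It therefore has absolute value at most $\err(h)$. (For $j=0$ the product $Y\,M[R,\cdot]$ is the zero matrix.)

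Round the entries of $bY\in[-1,1]^j$ to multiples of $1/N$, obtaining $c$. Let $y$ be the positive part of $c\,M[R,\cdot]$. The rows of $M$ have norm at most $1$ and $bM\ge0$, so $\|bM-y\|\le n\cdot\err(h)+K/N$. Let $b_h=y/\|y\|$, or the uniform belief if $y=0$. Then $y=\|y\|b_h$, and replacing $\|y\|$ by $\|bM\|$ at most doubles the error.
\end{proof}

\smallskip\noindent{\bf The block algorithm.}
The algorithm has the parameter $K$. Given a POMDP, a horizon $T$ and an accuracy $\varepsilon$, it executes the following steps.
\begin{enumerate}
\item Compute $E_1,E_2,\dots$ by backward induction over histories, and stop at the first $L$ with $L=T$ or $E_L\le\varepsilon/(8nT^2)$. Let $N=\lceil 8Km^LT^2/\varepsilon\rceil$. Cut the $T$ rounds into blocks of length $L$, the last one possibly shorter.
\item Build an MDP whose state consists of the round, a belief $b$, the history $h$ of the current block, and the current observation. Its transitions and rewards are the conditional probabilities and expected rewards of the POMDP when the block is started from $b$. At first $b$ is the initial belief. Between two blocks, $b$ is replaced by $b_h$ and $h$ is emptied.
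\item Solve this MDP by backward induction. Output its value and its optimal strategy, which plays a fixed action after histories that have probability $0$ from $b$.
\end{enumerate}
The state of the MDP is a function of what the player has seen, so the output is a finite-memory strategy for the POMDP.

\begin{lemma}[Correctness]\label{lem_alg}
On every POMDP the block algorithm outputs the finite-horizon value within $\varepsilon$, and an $\varepsilon$-optimal strategy. For fixed $K$, its running time is polynomial in the input size, $T$, $1/\varepsilon$ and $(km)^L$.
\end{lemma}
\begin{proof}
At most $1+(km)^L(2N+1)^K$ beliefs occur, which gives the running time. If $L=T$ there is no rounding. Otherwise, Lemma~\ref{lem_round} gives, for every belief $b$ and plan $\pi$,
\begin{equation}\label{eq_block}
\sum_{h\in\pi}\big\|\,bM_h-\|bM_h\|\cdot b_h\,\big\|\le 2nE_L+\frac{2Km^L}{N}\le\frac{\varepsilon}{2T^2}.
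\end{equation}
Let $V_i(b)$ and $\widehat V_i(b)$ be the values of the POMDP and of the MDP from the start of block $i$. Let $U_i(b',b)$ be the true payoff of the output strategy from that point, when its memory holds $b$ and the state has distribution $b'$. Extend $V_i$ and $U_i(\cdot,b)$ homogeneously to nonnegative vectors. The first is a maximum of linear functions with coefficients in $[0,T]$, and the second is such a linear function. So both are $T$-Lipschitz.

Let $r_\pi(b)$ be the expected reward of $\pi$ in block $i$. We have
\begin{align*}
V_i(b)&=\max_\pi\Big(r_\pi(b)+\sum_{h\in\pi}V_{i+1}(bM_h)\Big),\\
\widehat V_i(b)&=\max_\pi\Big(r_\pi(b)+\sum_{h\in\pi}\|bM_h\|\,\widehat V_{i+1}(b_h)\Big),\\
U_i(b,b)&=r_{\pi^*}(b)+\sum_{h\in\pi^*}U_{i+1}(bM_h,b_h),
\end{align*}
where $\pi^*$ attains the second maximum. The three quantities agree for the last block. By~\eqref{eq_block}, each earlier block increases the largest of the differences $|V_i(b)-\widehat V_i(b)|$ and $|U_i(b,b)-\widehat V_i(b)|$ by at most $\varepsilon/(2T)$. There are at most $T$ blocks, and the result follows.
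\end{proof}

\section{Average Case Analysis for POMDPs with Constant Out-degree}

In this section we bound the block length on random graphs.

\smallskip\noindent{\em Family of POMDPs.}
Fix constants $k$, $m$ and $0<\delta\le1/2$, and let $D=1/\delta$. A \emph{family} fixes $n$, the observation function $O$, and disjoint sets $X(s,a)$ of \emph{slots}, one set for each state $s$ and action $a$. Every set $X(s,a)$ has at least two slots, and its slots have probabilities $w(x)\ge\delta$ that sum to $1$. Thus $|X(s,a)|\le D$ and $w(x)\le1-\delta$. In the random POMDP every slot $x$ receives an independent, uniformly random \emph{target} state $f(x)$, and
\[
P_a(s,s')=\sum_{x\in X(s,a):\,f(x)=s'}w(x).
\]
In this section and the next, all asymptotic notation depends only on $k$, $m$ and $\delta$.

\smallskip\noindent{\em Non-critical families.}
With $0\log0=0$, let $p_o=\frac1n\sum_sO(o|s)$ and
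\[
\II_o=\frac1n\sum_sO(o|s)\log O(o|s)-p_o\log p_o,\qquad
\HH_{o,a}=\frac1n\sum_sO(o|s)\sum_{x\in X(s,a)}w(x)\log\frac1{w(x)} .
\]
Let $\II=\sum_o\II_o$, $\HH^-=\sum_o\min_a\HH_{o,a}$ and $\HH^+=\sum_o\max_a\HH_{o,a}$. The family is \emph{non-critical} if
\[
\II\le\HH^--\delta\qquad\text{or}\qquad \II\ge\HH^++\delta .
\]
For example, every family with a single observation is non-critical. If all actions have $d$ equally likely slots, and the observations partition the states into $m$ equal classes, then $\II=\log m$ and $\HH^-=\HH^+=\log d$. For small enough $\delta$, such a family is non-critical exactly when $m\neq d$.

\smallskip\noindent{\em Notation.}
We fix a non-critical family. Let $\beta=(1-\delta)^{1/5}$ and
\[
\nu_{o,a}=\Big(\frac1n\sum_s\sum_{x\in X(s,a)}\big(O(o|s)\,w(x)\big)^q\Big)^{1/q}.
\]
By Proposition~\ref{prop_exp} (in the technical appendix) we can choose $q\in[5/6,2]$ and a constant $\rho<1$ with
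\begin{equation}\label{eq_rho}
\sum_o\max_a\nu_{o,a}\le\rho\qquad\text{and}\qquad \beta\cdot m^{\max(0,\,1-1/q)}\le\rho .
\end{equation}
This is our only use of non-criticality. Choose a constant $K\ge6$ with $(kmD^2)^{6/(5K)}\le\rho^{-1/2}$. Up to and including Lemma~\ref{lem_main}, let
\[
L=L_0=\Big\lceil\frac{8\log n}{\log(1/\rho)}\Big\rceil,\qquad \ell=3\big\lceil\sqrt{\log n}\,\big\rceil .
\]
Our goal is to show that $\Delta_L\le n^{-2}$ with high probability.

\subsection{Sparse Sets of Arcs}

An \emph{arc} is a pair $(x,s')$ of a slot $x\in X(s,a)$ and a state $s'$, and it leads from $s$ to $s'$. The arc is \emph{present} if $f(x)=s'$. A set of arcs is \emph{sparse} if no subset of at most $\ell$ arcs has more arcs than endpoints. Let $\mathcal S$ be the event that the set of present arcs is sparse.

\begin{lemma}\label{lem_sparse}
We have $\Prb(\mathcal S)\ge1-n^{-1+o(1)}$.
\end{lemma}
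\begin{proof}
If $\mathcal S$ fails, then some $v\le\ell$ states span $v+1$ present arcs. This has probability at most
\[
\sum_{v=1}^{\ell}n^v\,(kDv)^{v+1}\Big(\frac vn\Big)^{v+1}\le\frac{\ell\,(kD\ell^2)^{\ell+1}}{n}=n^{-1+o(1)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem_two}
A sparse set of arcs contains at most two directed walks with a given start, a given end, and a given length of at most $\ell/3$.
\end{lemma}
\begin{proof}
Suppose there are three. Their union is connected and has at most $\ell$ arcs, so it contains at most one undirected cycle. If it has no directed cycle, then the walks are simple paths, and such a graph has at most two simple paths between two vertices. Otherwise its only cycle is directed and all other arcs are bridges. A directed walk uses exactly the bridges that separate its start from its end, once each. It is then determined by its number of steps on the cycle, and hence by its length. Both cases give a contradiction.
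\end{proof}

\subsection{Cancellation in the Minors}

Fix a history $h$ of length $L$ and sets $R,C$ of $K$ states each.

\smallskip\noindent{\em Bundles.}
A \emph{bundle} $\gamma$ is a list of $K$ walks of length $L$, along arcs that need not be present, such that:
\begin{enumerate}
\item the $j$-th walk starts at the $j$-th state of $R$, and the ends of the walks form $C$;
\item at every time $0\le t\le L$ the walks occupy distinct states;
\item the arcs used at time $t$ (that is, from $t$ to $t+1$) have slots of the action $a_t$;
\item the set of all arcs of $\gamma$ is sparse.
\end{enumerate}
Let $\sgn(\gamma)$ be the sign of the resulting bijection from $R$ to $C$. The \emph{weight} $W(\gamma)$ is the product of $O(o_t|s)\,w(x)$ over the $KL$ steps, where $t$, $s$ and $x$ are the time, the state of departure, and the slot of the step. Apply the Cauchy--Binet formula to the product $M_h$, and expand every determinant and then every entry. On the event $\mathcal S$ the fourth condition is automatic, and we obtain
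\begin{equation}\label{eq_det}
\det M_h[R,C]=\sum_{\gamma\text{ present}}\sgn(\gamma)\,W(\gamma).
\end{equation}

\smallskip\noindent{\em Pairs and strands.}
A \emph{pair} $(\gamma,\gamma')$ consists of two bundles in whose union no slot occurs with two different targets. Its \emph{graph} is that union, with $v$ vertices and $e$ arcs. Both bundles are present with probability exactly $n^{-e}$. The \emph{excess} of the pair is $\xi=e-v+K$, and we write $\kappa=2K+3\xi$. The \emph{multiplicity} $\mu_\alpha$ of an arc $\alpha$ is the number of times it is used by the $2K$ walks.

A vertex is \emph{special} if it lies in $R\cup C$, or if its in-degree or out-degree differs from $1$. A \emph{strand} is a walk from a special vertex to a special vertex that has no special vertex in its interior. The strands partition the arcs, and each of the $2K$ walks is a concatenation of strands. So all arcs of a strand have the same multiplicity.

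Every vertex outside $R$ has an incoming arc, so $\sum_u\max(0,\mathrm{indeg}(u)-1)\le\xi$. In particular $\xi\geq0$. The same bound holds for out-degrees, using $C$. Hence there are at most $2K+2\xi$ special vertices. At most $\kappa$ arcs leave them, and so there are at most $\kappa$ strands.

An arc is \emph{deep} if it has multiplicity $1$, and its strand has at least $\ell$ arcs before it and at least $\ell$ arcs after it. A pair is \emph{reduced} if neither bundle uses two deep arcs at the same time. A reduced pair has at most $2L$ deep arcs, and therefore
\begin{equation}\label{eq_single}
\text{at most } 2L+2\ell\kappa \text{ arcs of multiplicity } 1 .
\end{equation}

\begin{lemma}[Cancellation]\label{lem_cancel}
There is an involution on the pairs that are not reduced which preserves $e$, $W(\gamma)$ and $W(\gamma')$, and reverses $\sgn(\gamma)\,\sgn(\gamma')$.
\end{lemma}
\begin{proof}
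Take the first bundle that uses two deep arcs at the same time, and the earliest such time $t$. Among its deep arcs at time $t$, take the two arcs $(x,y)$ and $(x',y')$ whose slots come first in a fixed order. Replace them by $(x,y')$ and $(x',y)$, and exchange the remainders of the two walks.

At every time the bundle occupies the same states and uses the same slots as before. So the first three conditions on bundles and the weight are preserved, while the sign is reversed. The slots $x$ and $x'$ occur nowhere else in the pair. So every slot still has one target, and $e$ is unchanged.

All degrees, and hence the special vertices, are unchanged. The two old arcs lie on different strands, since the arcs of a strand of multiplicity $1$ are used at different times. Write these strands as $A\,(x,y)\,B$ and $A'\,(x',y')\,B'$, where each of $A,B,A',B'$ has at least $\ell$ arcs. They become $A\,(x,y')\,B'$ and $A'\,(x',y)\,B$, and no other strand changes. The two new arcs are deep. Both before and after the exchange, an arc of $A$ or $A'$ is deep exactly when at least $\ell$ arcs precede it. Likewise, an arc of $B$ or $B'$ is deep exactly when at least $\ell$ arcs follow it. Hence the deep arcs have the same bundles, times and slots as before. A second application therefore selects $x$ and $x'$ again, and undoes the first.

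It remains to check that the modified bundle is sparse. Otherwise, take a minimal subset of at most $\ell$ of its arcs with more arcs than endpoints. By minimality the subset has no endpoint of degree $1$, so it is a union of whole strands. The two new strands have more than $\ell$ arcs each. So the subset avoids the new arcs and is contained in the old bundle, which is a contradiction.
\end{proof}

We now sum over $R$ and $C$. Let
\[
Z(h)=\sum_{R,C}\ \sum_{(\gamma,\gamma')\text{ reduced}}n^{-e}\,\big(W(\gamma)W(\gamma')\big)^{q/2}.
\]

\begin{lemma}[Tail bound for minors]\label{lem_tail}
For every $\lambda>0$ we have
\[
\Prb\big(\mathcal S\text{ and }\vol_K(M_h)>\lambda\big)\le 2Z(h)/\lambda^q .
\]
\end{lemma}
\begin{proof}
Fix $R$ and $C$, and let $Z_{R,C}$ be the inner sum. A pair $(\gamma,\gamma)$ has no arc of multiplicity $1$, so it is reduced. Hence the probability that some bundle of weight more than $\lambda$ is present is at most
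\[
\sum_\gamma\Prb(\gamma\text{ present})\cdot\big(W(\gamma)/\lambda\big)^q\le Z_{R,C}/\lambda^q .
\]
Let $\Sigma$ be the sum of $\sgn(\gamma)W(\gamma)$ over the present bundles of weight at most $\lambda$. It is defined whether or not $\mathcal S$ holds. Then $\Exp[\Sigma^2]$ is the sum of $\sgn(\gamma)\sgn(\gamma')W(\gamma)W(\gamma')n^{-e}$ over the pairs in which both weights are at most $\lambda$. By Lemma~\ref{lem_cancel}, only reduced pairs contribute. For these we use
\[
W(\gamma)W(\gamma')\le\lambda^{2-q}\big(W(\gamma)W(\gamma')\big)^{q/2},
\]
and obtain $\Prb(|\Sigma|>\lambda)\le\Exp[\Sigma^2]/\lambda^2\le Z_{R,C}/\lambda^q$. If $\mathcal S$ holds and neither of the two events occurs, then $|\det M_h[R,C]|\le\lambda$ by~\eqref{eq_det}. A union bound over $R$ and $C$ gives the result.
\end{proof}

\subsection{Summation over Shapes}

The \emph{shape} of a pair is its graph together with the ordered list of its $2K$ walks, up to isomorphism. Thus a shape forgets the names of the states and slots, and also the history. We consider all shapes of reduced pairs, for all $h$, $R$ and $C$. We write $Z(h)=\sum_\tau Z_\tau(h)$, where $Z_\tau(h)$ collects the pairs of shape $\tau$. We first count the shapes, and then bound the contribution of each.

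\begin{lemma}[Number of shapes]\label{lem_count}
There are at most $n^{o(1)\cdot(1+\xi)}$ shapes of excess $\xi$, where the $o(1)$ does not depend on $\xi$.
\end{lemma}
\begin{proof}
Let $Q=2K(L+1)$, which bounds the numbers of vertices and of arcs. The graph is determined by the numbers of special vertices and of strands, and by the two ends and the length of every strand. This gives at most $Q^{3\kappa+2}$ possibilities. There are at most $4^\kappa$ ways to say which strands each bundle uses.

The arcs of a bundle form a sparse set. By Lemma~\ref{lem_two}, a walk is now determined by its positions at the multiples of $\ell/3$ and at time $L$, together with one bit for each piece in between. Hence the number of shapes is at most
\[
Q^{3\kappa+2}\cdot4^\kappa\cdot(2Q)^{2K(3L/\ell+2)}=\exp\Big(O\big((1+\xi)\sqrt{\log n}\,\log\log n\big)\Big).\qedhere
\]
\end{proof}

\begin{lemma}[Contribution of a shape]\label{lem_shape}
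For every shape $\tau$ of excess $\xi$ and every plan $\pi$ of length $L$,
\[
\sum_{h\in\pi}Z_\tau(h)^{1/(qK)}\le\Big(n^{K-\xi}\,D^{2L+(2\ell+1)\kappa}\Big)^{1/(qK)}\cdot\rho^L .
\]
\end{lemma}
\begin{proof}
For a vertex $u$ of $\tau$ and a time $t<L$, let $\mu_{u,t}$ be the number of walks at $u$ at time $t$. Then $\mu_{u,t}\le2$ and $\sum_u\mu_{u,t}=2K$. Below, factors with exponent $0$ are omitted.

Suppose that $Z_\tau(h)>0$. Then $h$ has the same action $a_\alpha$ at all times at which an arc $\alpha$ is used. A pair of shape $\tau$ is determined by a state for every vertex and a slot for every arc. Dropping the requirement that these be distinct, and using $v-e=K-\xi$, we get
\begin{equation}\label{eq_G}
Z_\tau(h)\le n^{K-\xi}\prod_uG_u,\qquad
G_u=\frac1n\sum_s\ \prod_{t<L}O(o_t|s)^{q\mu_{u,t}/2}\prod_{\alpha\text{ leaving }u}\ \sum_{x\in X(s,a_\alpha)}w(x)^{q\mu_\alpha/2}.
\end{equation}
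Whenever $\mu_{u,t}\ge1$ we will define a nonnegative function $\varphi_{u,t}$ of $o_0a_0\dots o_ta_t$. Together with suitable integers $c_u$, these functions will satisfy
\begin{equation}\label{eq_phi}
G_u\le D^{c_u}\prod_t\varphi_{u,t}^{\,q\mu_{u,t}/2}\qquad\text{and}\qquad\sum_{o_t}\max_{a_t}\varphi_{u,t}\le\rho .
\end{equation}
The first inequality is for all $h$ with $Z_\tau(h)>0$, and the second is for all choices of the earlier observations and actions.

\smallskip\emph{Case 1: exactly one arc leaves $u$, and it has multiplicity $2$.} Let $t$ and $t'$ be the times at which it is used, possibly equal. The Cauchy--Schwarz inequality gives $G_u\le(\nu_{o_t,a_t}\,\nu_{o_{t'},a_{t'}})^{q/2}$. We take $c_u=0$ and $\varphi_{u,t}=\nu_{o_t,a_t}$, and likewise for $t'$. Then~\eqref{eq_phi} follows from~\eqref{eq_rho}.

\smallskip\emph{Case 2: all other vertices.} Let $c_u$ be the number of arcs of multiplicity at most $2$ that leave $u$. For every $\mu\geq1$ we have $\sum_xw(x)^{q\mu/2}\le D\beta^{q\mu/2}$. For $\mu\ge3$ we have $q\mu\ge5/2$, and so
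\[
\sum_xw(x)^{q\mu/2}\le(1-\delta)^{q\mu/2-1}\le(1-\delta)^{q\mu/10}=\beta^{q\mu/2}.
\]
Let $F_t=\frac1n\sum_s\prod_{t'<t}O(o_{t'}|s)^{q\mu_{u,t'}/2}$. The multiplicities of the arcs leaving $u$ sum to $\sum_t\mu_{u,t}$, so
\[
G_u\le D^{c_u}\,F_L\prod_t\beta^{q\mu_{u,t}/2}.
\]
Let $\varphi_{u,t}=\beta\,(F_{t+1}/F_t)^{2/(q\mu_{u,t})}$, or $0$ if $F_t=0$. Since $F_0=1$, the first inequality of~\eqref{eq_phi} follows by telescoping.

For the second inequality, suppose that $F_t>0$ and let $q'=q\mu_{u,t}/2$. We have
\[
\varphi_{u,t}=\beta\,\big(\Exp_s[O(o_t|s)^{q'}]\big)^{1/q'},
\]
where $s$ is drawn with probability proportional to its term in $F_t$. This distribution does not depend on $o_t$ or $a_t$. If $q'\le1$, then Jensen's inequality gives $\varphi_{u,t}\le\beta\,\Exp_s[O(o_t|s)]$, whose sum over $o_t$ is $\beta$. Otherwise $q'=q>1$ and $\varphi_{u,t}\le\beta\,(\Exp_s[O(o_t|s)])^{1/q}$, whose sum over $o_t$ is at most $\beta m^{1-1/q}$. By~\eqref{eq_rho}, both sums are at most $\rho$.

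\smallskip\emph{Summation over the plan.} An arc counted by some $c_u$ either has multiplicity $1$ or leaves a special vertex. So~\eqref{eq_single} gives $\sum_uc_u\le2L+(2\ell+1)\kappa$. Let $\Phi_t=\sum_u\frac{\mu_{u,t}}{2K}\varphi_{u,t}$. By~\eqref{eq_G}, \eqref{eq_phi} and the inequality of arithmetic and geometric means,
\[
Z_\tau(h)^{1/(qK)}\le\Big(n^{K-\xi}\,D^{2L+(2\ell+1)\kappa}\Big)^{1/(qK)}\prod_{t<L}\Phi_t .
\]
This also holds when $Z_\tau(h)=0$. The factor $\Phi_t$ depends only on $o_0a_0\dots o_ta_t$, and $\sum_{o_t}\max_{a_t}\Phi_t\le\rho$. Summing over $o_{L-1},\dots,o_0$, in this order, gives $\sum_{h\in\pi}\prod_t\Phi_t\le\rho^L$.
\end{proof}

\subsection{Block Length and Running Time}

\begin{lemma}[Main lemma]\label{lem_main}
With probability $1-n^{-1+o(1)}$ we have $\Delta_{L_0}\le n^{-2}$.
\end{lemma}
\begin{proof}
For each of the $(km)^L$ histories, apply Lemma~\ref{lem_tail} with $\lambda^q=n\,(km)^LZ(h)$, letting $\lambda\to0$ if $Z(h)=0$. Together with Lemma~\ref{lem_sparse}, this shows that with probability $1-n^{-1+o(1)}$ every history satisfies
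\[
\vol_K(M_h)^{1/K}\le\big(n\,(km)^LZ(h)\big)^{1/(qK)}\le\big(n\,(km)^L\big)^{1/(qK)}\sum_\tau Z_\tau(h)^{1/(qK)} .
\]
The second inequality holds because $qK\ge1$. We sum over the histories of an arbitrary plan, using Lemma~\ref{lem_count}, Lemma~\ref{lem_shape}, and $D^{(2\ell+1)\kappa}=n^{o(1)\cdot(1+\xi)}$. We obtain
\[
\Delta_L\le n^{(K+1)/(qK)}\cdot(kmD^2)^{L/(qK)}\cdot\rho^L\cdot\sum_{\xi\ge0}n^{o(1)\cdot(1+\xi)-\xi/(qK)} .
\]
Since $K\ge6$ and $q\ge5/6$, the first factor is at most $n^{7/5}$. By the choice of $K$, the second is at most $\rho^{-L/2}$. The geometric series is $n^{o(1)}$, because $qK$ is bounded. Finally $\rho^{L/2}\le n^{-4}$. Hence $\Delta_L\le n^{-13/5+o(1)}$, which is at most $n^{-2}$ for large $n$.
\end{proof}

Suppose that the event of Lemma~\ref{lem_main} occurs. By~\eqref{eq_sub} we have $nE_{jL_0}\le n\Delta_{jL_0}\le n^{-j}$ for every $j\geq1$. Taking $j=\lceil\log(8T^2/\varepsilon)/\log n\rceil$, we see that the block algorithm chooses a length $L\le jL_0=O(\log(nT/\varepsilon))$. So $(km)^L$ is polynomial in $nT/\varepsilon$, and Lemma~\ref{lem_alg} applies. The event does not involve the rewards, the initial belief, $T$ or $\varepsilon$. A discounted objective is approximated within $\varepsilon/2$ by its first $\lceil\frac1{1-\theta}\log\frac2{\varepsilon(1-\theta)}\rceil$ rounds. This proves our main result.

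\begin{theorem}\label{thm_main}
For all constants $k$, $m$ and $\delta$ there is a constant $K$ such that, for every non-critical family, the following holds with probability $1-n^{-1+o(1)}$ over the graph. For all rewards in $[0,1]$, all initial beliefs, and all $T$ and $\varepsilon$, the block algorithm with parameter $K$ computes the finite-horizon value within $\varepsilon$, and an $\varepsilon$-optimal strategy, in time polynomial in the input size, $T$ and $1/\varepsilon$. The same holds for discounted objectives, with $1/(1-\theta)$ in place of $T$. The polynomials depend only on $k$, $m$ and $\delta$.
\end{theorem}

\begin{remark}[Distinct successors]
In~\cite{CJS15} the successors form a uniformly random set of the prescribed size. This corresponds to conditioning on the event that the slots of every $X(s,a)$ have distinct targets. For large $n$ this event has probability at least $(1-D^2/n)^{kn}=\Omega(1)$. Hence all our theorems also hold in that model.
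\end{remark}

\section{Average Case Analysis for Long-run Average Objectives}

In this section we show that, for observable rewards, a horizon of polynomial length determines the long-run average value up to $\varepsilon$.

\subsection{Reverse Reachable Sets}

The \emph{reverse reachable set} of a state $u$ is the set of states that have a path of present arcs to $u$. It is shown in~\cite{CJS15} that such a set is very likely either to have logarithmic size or to contain all states. We need a version of this dichotomy that holds for all $u$ at once and bounds the lengths of the paths. Let $j_0=\lceil100\log n\rceil$, and let $B$ be the set of states whose reverse reachable set has at least $j_0$ states. No present arc leaves $B$.

\begin{lemma}\label{lem_core}
There is an integer $\Lambda=O(\log n)$ such that the following holds with probability $1-O(1/n)$.
\begin{enumerate}
\item As $t\to\infty$, the probability that $s_t\notin B$ tends to $0$, uniformly over strategies and initial beliefs. In particular $B\neq\emptyset$.
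\item Every state has a path of length at most $\Lambda$ to every state of $B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a nonempty set $U$ of states \emph{thick} if each of its states has at least two slots with targets in $U$. A thick set of size at most $j_0$ exists with probability at most
\[
\sum_{j=1}^{j_0}\binom nj\Big(\frac{kDj}{n}\Big)^{2j}\le\sum_{j=1}^{j_0}\Big(\frac{3k^2D^2j}{n}\Big)^j=O(1/n).
\]
We add this to the failure probability.

For the first claim, let $u\notin B$ and let $U$ be its reverse reachable set. If $s_t=u$, then the play has been in $U$ from the start. No subset of $U$ is thick. So we can list $U$ as $u_1,u_2,\dots$ in such a way that $u_i$ has at most one slot with target in $\{u_i,u_{i+1},\dots\}$. With probability at least $\delta$, any action at $u_i$ lowers the index or leaves $U$. Hence $\Prb(s_t\notin B)\le n(1-\delta^{j_0})^{\lfloor t/j_0\rfloor}$.

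For the second claim, fix a state $u$ in the unconditioned random graph. List all states as $u=u_1,\dots,u_n$ by backward breadth-first search, taking any unlisted state whenever the queue is empty. At step $j$ we reveal which slots have target $u_j$. Given the past, each remaining slot does so independently with probability $1/(n-j+1)$. So the positions of the targets in the list are independent and uniform.

Mark two slots of every state in advance, and let $N_j$ be the number of states that have a marked slot with target in $\{u_1,\dots,u_j\}$. Then $N_j$ is binomial with parameters $n$ and $1-(1-j/n)^2$. We have $\Exp[N_j]\ge1.5j$ for $j\le n/2$, and $\Exp[n-N_j]\le(n-j)/2$ for $j\ge n/2$. By Chernoff bounds, each of the inequalities
\[
N_j\ge1.2\,j\quad(j_0\le j\le n/2),\qquad n-N_j\le0.8\,(n-j)\quad(n/2\le j\le n-j_0)
\]
fails with probability at most $\exp(-0.03j_0)\le n^{-3}$. So all of them hold, for all $u$, with probability $1-O(1/n)$.

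The states with a path of length at most $i$ to $u$ form an initial segment of the list. If this segment has size $j$, then the segment for $i+1$ has size at least $N_j$. For $u\in B$, the segment for $i=j_0$ has size at least $j_0$. Hence for some $i=O(\log n)$ the segment misses fewer than $j_0$ states. Finally, the set of states reachable from any state $s$ is thick, so it has more than $j_0$ states. Thus $s$ reaches at least $j_0$ states within $j_0$ steps, and one of them lies in the segment.
\end{proof}

\subsection{Reduction to a Finite Horizon}

Assume the conclusions of Lemma~\ref{lem_core}, and assume that the rewards are observable. Let
\[
\eta=\frac{(\delta/k)^\Lambda}{\Lambda+1}=n^{-O(1)},\qquad T=\Big\lceil\frac{2(\Lambda+1)}{\eta\,\varepsilon^2}\Big\rceil .
\]
Let $V^*$ be the largest value for horizon $T$ from a known state of $B$. Any $T$ consecutive rounds that start at time $t$ earn at most $V^*+T\cdot\Prb(s_t\notin B)$ in expectation. So the long-run average value is at most $V^*/T$, for every initial belief.

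For the converse, the player repeatedly guesses the state, and abandons the guess as soon as the rewards fall behind. Random actions also serve as a substitute for a reset in~\cite{EKM05}.

\begin{lemma}\label{lem_restart}
Let $0<g<1$, and suppose that a deterministic strategy $\sigma$ has payoff at least $(g+\varepsilon)T$ for horizon $T$ from a state $u_0\in B$. Then some strategy has long-run average payoff at least $g$ from every initial belief.
\end{lemma}
\begin{proof}
Consider the play of $\sigma$ from $u_0$. Let $S_t=\sum_{i<t}(r_i-g)$, so that $\Exp[S_T]\ge\varepsilon T$. Let $Y_t=S_T-S_t$ if $S_{t'}\ge S_t$ for all $t\le t'\le T$, and let $Y_t=0$ otherwise.

For $0\le y<S_T$, the last time $t$ with $S_t\le y$ satisfies $Y_t\ge S_T-y$. A given $t$ arises in this way only for $y$ in $[S_t,S_{t+1})$, an interval of length at most $1$. Integrating over $y$ gives $\sum_{t<T}Y_t\ge\max(0,S_T)^2/2$. By Jensen's inequality, $\Exp[Y_t]\ge\varepsilon^2T/2$ for a uniformly random $t<T$.

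The new strategy repeats the following \emph{trial}.
\begin{enumerate}
\item Draw $t<T$ uniformly, and privately simulate $t$ rounds of $\sigma$ from $u_0$. This gives a history $h$ and a state $u\in B$.
\item Draw a number uniformly from $\{0,\dots,\Lambda\}$, and play that many uniformly random actions.
\item Play as $\sigma$ does after $h$. Stop after $T-t$ rounds, or as soon as the sum of $r_i-g$ over the rounds of this step is negative. The player can test this because the rewards are observable.
\end{enumerate}
Condition on everything that happened before the trial, and consider the sum of $r_i-g$ over the trial. Step~2 contributes at least $-\Lambda$, and Step~3 contributes at least $-1$. Whatever $(t,h,u)$ is, the true state after Step~2 equals $u$ with probability at least $\eta$. In that case Step~3 is distributed as a stopped continuation of the simulated play, and contributes at least $Y_t-1$. So the expected sum is at least $\eta\,\varepsilon^2T/2-\Lambda-1\ge0$.

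A trial lasts between $1$ and $\Lambda+T$ rounds. Summing over the trials that start before round $N$, we get $\Exp\sum_{i<N}(r_i-g)\ge-(\Lambda+T)$ for every $N$. The result follows.
\end{proof}

\begin{theorem}\label{thm_avg}
For all constants $k$, $m$ and $\delta$ there is an algorithm such that, for every non-critical family, the following holds with probability $1-n^{-1+o(1)}$ over the graph. For all observable rewards in $[0,1]$, all initial beliefs and all $\varepsilon$, the algorithm computes the long-run average value within $\varepsilon$, and a description of an $\varepsilon$-optimal randomized strategy, in time polynomial in the input size and $1/\varepsilon$.
\end{theorem}
\begin{proof}
Assume the events of Theorem~\ref{thm_main} and Lemma~\ref{lem_core}. The horizon $T$ defined above is polynomial in $n/\varepsilon$. Compute $B$, and run the block algorithm from every state of $B$. Let $\widehat V$ be the largest value returned, and let $\sigma$ be the corresponding strategy. Then $V^*\le\widehat V+\varepsilon$, and $\sigma$ has payoff at least $\widehat V-2\varepsilon$.

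Let $g=(\widehat V-2\varepsilon)/T-\varepsilon$. If $g>0$, the strategy of Lemma~\ref{lem_restart} has long-run average payoff at least $g$. If $g\le0$, every strategy does. The value is at most $V^*/T\le g+4\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/4$ gives the result.
\end{proof}

\section{The Critical Case}

In this section we show that the approximation by constant rank fails for the simplest critical families.

\begin{theorem}\label{thm_crit}
Fix $d\ge2$ and $K$. Consider the family with one action, $d$ equally likely slots per state, and observations that partition the states into $d$ equal classes. With probability $1-o(1)$ we have $E_L\ge1/(2K)$ for all $1\le L\le n^{1/5}$. On this event the block algorithm with $T=n$ takes time $2^{n^{\Omega(1)}}$.
\end{theorem}
\begin{proof}
Let $L=\lfloor n^{1/5}\rfloor$ and fix a history $h$ of length $L$. Let generation $0$ consist of $\lfloor n^{1/4}\rfloor$ fixed states of the class $o_0$. For $1\le t<L$, let generation $t$ consist of those targets of slots of generation $t-1$ that lie in the class $o_t$. Let generation $L$ consist of all targets of slots of generation $L-1$.

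We read the targets from a sequence of independent uniform states. Until some state is met twice, generations $0$ to $L-1$ agree with independent critical branching processes with offspring distribution $\mathrm{Bin}(d,1/d)$, one for each root. These processes use at most $d\,n^{0.45}$ targets in expectation, and hence at most $n^{0.46}$ with probability $1-o(1)$. With probability $1-o(1)$, the first $n^{0.46}$ targets differ from each other and from the roots.

By Kolmogorov's estimate, a critical branching process with fixed finite positive variance survives $t$ generations with probability $\Theta(1/t)$~\cite{AN72}. Since $n^{1/4}/L\to\infty$, with probability $1-o(1)$ at least $K$ roots survive and no state is met twice. In that case we call $h$ \emph{good}.

Let $h'$ be a prefix of a good history, of length $L'\ge1$. Take $K$ surviving roots, and for each of them one descendant in generation $L'$. The corresponding submatrix of $M_{h'}$ is $d^{-L'}$ times the identity. Every singular $K\times K$ matrix differs from it by at least $d^{-L'}/K$ in some entry. By the proof of Lemma~\ref{lem_round}, $M_{h'}$ is entrywise within $\err(h')$ of a matrix of rank less than $K$. Hence $\err(h')\ge d^{-L'}/K$.

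By Markov's inequality, with probability $1-o(1)$ at least half of the $d^L$ histories are good. Then, for every $L'\leq L$, at least half of the histories of length $L'$ are prefixes of good ones, and so $E_{L'}\ge1/(2K)$. For large $n$ the block algorithm therefore enumerates at least $d^L$ histories.
\end{proof}

\appendix
\section{Technical Appendix}

\begin{proposition}[Choice of the exponent]\label{prop_exp}
There are constants $0<z_0\le1/6$ and $0<\rho<1$, depending only on $m$ and $\delta$, such that~\eqref{eq_rho} holds with $q=1+z_0$ whenever $\II\le\HH^--\delta$, and with $q=1-z_0$ whenever $\II\ge\HH^++\delta$.
\end{proposition}
\begin{proof}
Let $q=1+z$ with $|z|\le1/6$. The error terms below are for $z\to0$, and are uniform in $n$, the family, $o$ and $a$. The function $y^c\log^2y$ is bounded for $0<y\le D$ and $1/2\le c\le2$. So Taylor's theorem in the exponent gives, for $0\le y\le D$,
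\[
y^q=y+z\,y\log y+O(z^2),\qquad y^{1/q}=y-z\,y\log y+O(z^2).
\]
Apply the first expansion to the at most $Dn$ terms $y=O(o|s)w(x)$ in $G=\nu_{o,a}^q$. This gives
\[
G=p_o+z\,\big(\II_o+p_o\log p_o-\HH_{o,a}\big)+O(z^2).
\]
We have $0\le G\le D$ and $G-p_o=O(|z|)$. Since $y\log y$ is uniformly continuous on $[0,D]$, it follows that $G\log G=p_o\log p_o+o(1)$. The second expansion, applied to $G$, now gives
\[
\nu_{o,a}=p_o+z\,(\II_o-\HH_{o,a})+o(|z|).
\]
Hence $\sum_o\max_a\nu_{o,a}$ equals $1+z(\II-\HH^-)+o(|z|)$ for $z>0$, and $1+z(\II-\HH^+)+o(|z|)$ for $z<0$.

Choose the sign of $z$ as in the statement. For a small enough constant $z_0=|z|$, the sum is at most $1-\delta z_0/2$, and also $\beta m^{z_0}<1$. Since $1-1/q\le z_0$, we may take $\rho=\max(1-\delta z_0/2,\ \beta m^{z_0})$.
\end{proof}

\end{document}
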